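# Guided Signal Reconstruction via a Difference of Projectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the existence, stability, and error theorems for guided signal reconstruction, due to Knyazev, Gadde, Mansour, and Tian, for arbitrary closed sampling and guiding subspaces of a Hilbert space. Apart from four trivial components, the reconstruction is shown to solve one equation, whose operator is a difference of two orthogonal projectors. A one-line factorization identifies the lower bound of this operator with the cosine of the largest nontrivial angle between the subspaces. All five stability and error bounds follow by substituting vectors into the resulting inequality. The argument also compares the bounds with one another and shows that their constants are optimal for every pair of subspaces whose largest nontrivial angle is positive and acute.

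*Rule of thumb: subtract the projectors before multiplying them.*

## I. Introduction

Recovering a signal from incomplete measurements requires a model of the missing part. In guided reconstruction, the signal $f$ belongs to a Hilbert space $\mathcal H$, and the measurement is its orthogonal projection onto a closed *sampling subspace* $\mathcal S$. The model is a closed *guiding subspace* $\mathcal T$. Among the signals that agree with the measurement, one looks for a signal nearest to $\mathcal T$.

The main result of Knyazev, Gadde, Mansour, and Tian [1] is that a single angle decides whether such a signal always exists, and controls both its size and its error. The result is stated in two parts, [1, Theorems 8 and 9]. We prove both, with no restriction on the dimensions or intersections of the subspaces.

### A. Notation

The space $\mathcal H$ is real or complex. We write $S,T,S^\perp,T^\perp$ for the orthoprojectors onto $\mathcal S,\mathcal T,\mathcal S^\perp,\mathcal T^\perp$, and $P_{\mathcal F}$ for the orthoprojector onto any other closed subspace $\mathcal F$. The spectrum of $A$ is $\Sigma(A)$, and "invertible" means having a bounded inverse.

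The following definitions are those of [1]. A *sample consistent reconstruction* of $f$ is a solution $\hat f$ of

$$
S^\perp T^\perp\hat f=0,\qquad S\hat f=Sf. \tag{1}
$$

Equivalently, $\hat f=Sf+\hat x$, where

$$
S^\perp T^\perp\hat x=-S^\perp T^\perp Sf,\qquad \hat x\in\mathcal S^\perp. \tag{2}
$$

A *strictly guided reconstruction* is a solution $\hat t$ of

$$
TS(\hat t-f)=0,\qquad \hat t\in\mathcal T. \tag{3}
$$

Solutions of least norm are called *normal* and are denoted by $\hat f_n$, $\hat x_n$, and $\hat t_n$. Since $Sf\perp\hat x$, we have $\hat f_n=Sf+\hat x_n$.

The set $\Theta$ of angles between $\mathcal S$ and $\mathcal T$ consists of all $\theta\in[0,\pi/2]$ for which $\cos^2\theta$ lies in both $\Sigma((ST)|_{\mathcal S})$ and $\Sigma((TS)|_{\mathcal T})$. With the convention $\sup\emptyset=0$, put

$$
\theta_{\max}=\sup\bigl(\Theta\setminus\{\pi/2\}\bigr),\qquad c=\cos\theta_{\max}. \tag{4}
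$$

The four intersections

$$
\mathcal S\cap\mathcal T,\quad \mathcal S\cap\mathcal T^\perp,\quad \mathcal S^\perp\cap\mathcal T,\quad \mathcal S^\perp\cap\mathcal T^\perp
$$

are mutually orthogonal, and on each of them each of $S,T$ acts as $0$ or $I$. As $S$ and $T$ are self-adjoint, the orthogonal complement $\mathcal H_0$ of their sum is also invariant under both. This is the familiar splitting in [2]. We write $P_0=P_{\mathcal H_0}$ and $f_0=P_0f$.

### B. Prior work

Error bounds containing the secant of an angle are classical for consistent reconstruction [3] and generalized reconstruction [4], [5]. They are obtained through oblique projectors, under assumptions that force $\mathcal S^\perp\cap\mathcal T=\{0\}$. For example, [5, Sec. 3] combines a criterion for a sum of subspaces to be closed with norm formulas for oblique projectors.

The only proof of the general result known to us is that of [1]. It studies pseudoinverses associated with (2). It imports the minimal gap identities of [6, Lemma 4.6], the relations between gaps and angles of [7, Theorems 2.7 and 2.15], and the description of tangents as singular values in [8, Theorem 4.1]. Bauschke, Khan, and Moursi [9] have recently given short proofs of Friedrichs angle duality and of the closed sum criterion. These can replace some of the imported results, but one must still relate the Friedrichs angle to (4) and derive the bounds.

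Our tools come from the theory of two projectors. The operator $S+T-I$ and its intertwining property appear, up to sign, in [10] and [11]. Buckholtz [12], [13] showed that a difference of orthoprojectors is invertible exactly when their ranges are complementary, and expressed norms of oblique projectors through angles. The formula $R+R^*-I$ used in Sec. III is his. The relation between the spectra of a difference and a product of projectors is also known [14]–[16], and our identity (10) is a two-factor variant of a factorization from that literature. We claim no novelty for these tools, and we prove what we need from them.

### C. Main contributions

We replace (1)–(3) by one equation with the operator $S-T^\perp$, and read the whole result off one inequality for this operator. No pseudoinverses, gaps, angle duality, closed sum criteria, or norm formulas for oblique projectors are needed.

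Beyond elementary Hilbert space geometry, the proofs of the two theorems use only the closed graph theorem and three textbook facts about a bounded self-adjoint operator $A$ on a nonzero Hilbert space:

- $\Sigma(A)$ is a nonempty closed subset of $[-\|A\|,\|A\|]$.
- Isolated points of $\Sigma(A)$ are eigenvalues.
- If $A$ is invertible, then $\|A^{-1}\|=1/\operatorname{dist}(0,\Sigma(A))$.

## II. An Equivalent Formulation

Let

$$
B=S+T-I=S-T^\perp=T-S^\perp,\qquad B_0=B|_{\mathcal H_0}. \tag{5}
$$

The operator $B$ is self-adjoint, satisfies $-I\le B\le I$, and is unchanged when $S$ and $T$ are interchanged. From (5),

$$
BS=TS,\qquad BT=ST=SB,\qquad BT^\perp=-S^\perp T^\perp. \tag{6}
$$

### A. One equation for both reconstructions

**Lemma 1.** *For $f,g\in\mathcal H_0$, the following are equivalent:*

*(a) $g$ solves (1); (b) $g$ solves (3); (c) $Bg=Sf$; (d) $g\in\mathcal T$ and $Sg=Sf$.*

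*Moreover, $B_0$ is injective.*

*Proof.* Condition (c) reads $S(g-f)=T^\perp g$, and (d) says that both of these vectors vanish. Thus (d) implies (a), (b), and (c). Conversely, each of (a), (b), and (c) places both vectors in $\mathcal S\cap\mathcal T^\perp$. They also lie in $\mathcal H_0$, so they vanish.

If $B_0g=0$, then (d) with $f=0$ gives $g\in\mathcal S^\perp\cap\mathcal T\cap\mathcal H_0=\{0\}$. ∎

For arbitrary $f\in\mathcal H$, problems (1) and (3) split over the five invariant subspaces. By Lemma 1, on $\mathcal H_0$ both become

$$
B_0g=Sf_0. \tag{7}
$$

On the four intersections, $S$ and $T$ are $0$ or $I$, and the problems are solved by inspection. Hence each problem is solvable exactly when (7) is, and its solutions are, respectively,

$$
\begin{aligned}
\hat f&=g+P_{\mathcal S\cap\mathcal T}f+P_{\mathcal S\cap\mathcal T^\perp}f+z,\\
\hat t&=g+P_{\mathcal S\cap\mathcal T}f+z,
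\end{aligned}
\qquad z\in\mathcal S^\perp\cap\mathcal T\ \text{arbitrary}. \tag{8}
$$

The sums are orthogonal, so the normal solutions have $z=0$. In particular, $\hat x_n=g-Sf_0\in\mathcal H_0$.

### B. One inequality for all bounds

**Lemma 2.** *The operator $B_0$ is invertible if and only if $c>0$, and*

$$
c\,\|u\|\le\|Bu\|\qquad\text{for all }u\in\mathcal H_0. \tag{9}
$$

*Proof.* Let $\mu$ be real with $0<|\mu|<1$. Since $T-B=S^\perp$ and $BT=ST$,

$$
(\mu I-B)(\mu I+T)=\mu^2I+\mu S^\perp-ST. \tag{10}
$$

The factor $\mu I+T$ is invertible. With respect to $\mathcal H=\mathcal S\oplus\mathcal S^\perp$, the right-hand side is block upper triangular, with diagonal blocks $\mu^2I-(ST)|_{\mathcal S}$ and $\mu(\mu+1)I$. The second block is invertible. Therefore $\mu\in\Sigma(B)$ if and only if $\mu^2\in\Sigma((ST)|_{\mathcal S})$. By the symmetry of $B$, the same holds for $(TS)|_{\mathcal T}$. As $B$ is $0$ or $\pm I$ on each of the four intersections,

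$$
\mu\in\Sigma(B_0)\iff\arccos|\mu|\in\Theta .
$$

Definition (4) now gives

$$
c=\inf\Bigl(\{1\}\cup\{|\mu|:\ \mu\in\Sigma(B_0),\ 0<|\mu|<1\}\Bigr).
$$

If $\mathcal H_0=\{0\}$, then $c=1$ and the lemma is trivial. Otherwise $\Sigma(B_0)$ is a nonempty subset of $[-1,1]$, and $0$ is not an isolated point of it, because $B_0$ is injective. Hence $c=\operatorname{dist}(0,\Sigma(B_0))$, which proves both claims. ∎

## III. Existence and Stability

The next theorem is [1, Theorem 8], with the added information that one of its three bounds implies the other two.

**Theorem 1.** *The following are equivalent:*

*(i) $\cos\theta_{\max}>0$;*

*(ii) problem (1) has a solution for every $f\in\mathcal H$;*

*(iii) $\hat x_n$, $\hat f_n$, and $\hat t_n$ exist for every $f\in\mathcal H$ and depend continuously on $f$.*

*Under these conditions, $\hat t_n=T\hat f_n=\hat f_n-P_{\mathcal S\cap\mathcal T^\perp}f$,*

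$$
\|\hat f_n\|^2=\|\hat t_n\|^2+\|P_{\mathcal S\cap\mathcal T^\perp}f\|^2=\|Sf\|^2+\|\hat x_n\|^2, \tag{11}
$$

*and*

$$
\|\hat x_n\|\le\frac{\|T^\perp SP_0f\|}{\cos\theta_{\max}}
\le\min\left\{\frac{\|S^\perp T^\perp Sf\|}{\cos^2\theta_{\max}},\ \|SP_0f\|\tan\theta_{\max}\right\}. \tag{12}
$$

*In particular, $\|\hat f_n\|^2\le\|Sf\|^2+\|S^\perp T^\perp Sf\|^2/\cos^4\theta_{\max}$.*

*Proof.* Under (i), Lemma 2 allows us to take $g=B_0^{-1}SP_0f$ in (8), which gives (iii). Clearly (iii) implies (ii).

Assume (ii), and in this paragraph restrict all operators to $\mathcal H_0$. For each $f\in\mathcal H_0$, the equation $Bg=Sf$ has exactly one solution $g=Rf$. The graph $\{(f,g):Bg=Sf\}$ of $R$ is a closed subspace, so $R$ is linear and bounded. From $BRB=SB=BT$ and injectivity we get $RB=T$, and taking adjoints gives $BR^*=T$. Thus

$$
B(R+R^*-I)=S+T-B=I .
$$

The injective operator $B_0$ is therefore invertible, and Lemma 2 gives (i).

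The formula for $\hat t_n$ follows from (8), since $g\in\mathcal T$ by Lemma 1. Both equalities in (11) are the Pythagorean theorem.

For the bounds, (6) and (7) give

$$
B\hat x_n=Bg-BSf_0=T^\perp Sf_0. \tag{13}
$$

Substituting $u=\hat x_n$, $u=T^\perp Sf_0$, and $u=Sf_0$ into (9), we obtain

$$
c\|\hat x_n\|\le\|T^\perp Sf_0\|,\qquad
c\|T^\perp Sf_0\|\le\|S^\perp T^\perp Sf_0\|,\qquad
c\|Sf_0\|\le\|TSf_0\|.
$$

In the second inequality, $S^\perp T^\perp Sf_0=S^\perp T^\perp Sf$, because $S^\perp T^\perp S$ vanishes on the four intersections. The third inequality is equivalent, by the Pythagorean theorem, to $\|T^\perp Sf_0\|\le\|Sf_0\|\sin\theta_{\max}$. This proves (12). ∎

## IV. Reconstruction Error Bounds

By (8), a reconstruction is determined only modulo $\mathcal S^\perp\cap\mathcal T$. Let $M=I-P_{\mathcal S^\perp\cap\mathcal T}$ be the orthoprojector onto $\overline{\mathcal S+\mathcal T^\perp}$, which discards the undetermined part. The next theorem is [1, Theorem 9].

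**Theorem 2.** *Let $\cos\theta_{\max}>0$, let $\hat f$ be any solution of (1), and put $e=\hat x_n-S^\perp P_0f$. Then*

$$
\begin{aligned}
\|M(\hat f-f)\|^2&=\|P_{\mathcal S^\perp\cap\mathcal T^\perp}f\|^2+\|e\|^2,\\
\|\hat f_n-f\|^2&=\|P_{\mathcal S^\perp\cap\mathcal T}f\|^2+\|P_{\mathcal S^\perp\cap\mathcal T^\perp}f\|^2+\|e\|^2,
\end{aligned}
$$

*and*

$$
\|e\|\le\frac{\|T^\perp P_0f\|}{\cos\theta_{\max}}\le\frac{\|S^\perp T^\perp P_0f\|}{\cos^2\theta_{\max}}. \tag{14}
$$

*Both bounds on $\|e\|$ are sharp.*

*Proof.* We have $e=g-f_0\in\mathcal H_0$. Subtracting $f$ in (8) gives the orthogonal sum

$$
\hat f-f=e-P_{\mathcal S^\perp\cap\mathcal T^\perp}f+\bigl(z-P_{\mathcal S^\perp\cap\mathcal T}f\bigr).
$$

The projector $M$ removes the last term and fixes the other two, while $z=0$ for $\hat f_n$. This proves both identities.

Next, $Be=(S-B)f_0=T^\perp f_0$. Substituting $u=e$ and $u=T^\perp f_0$ into (9) and using (6) gives (14). Equality holds in the example of Appendix A. ∎

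The remarks following Theorems 8 and 9 in [1] describe the bounds within each theorem as mutually independent. Chains (12) and (14) correct this: for every signal, the bound with the first power of the cosine is at least as good as the others. The theorems of [1] are unaffected.

## V. Comparison with Earlier Formulations

By (5) and (6), equation (2) can be written as

$$
B^2\hat x=BT^\perp Sf,\qquad\hat x\in\mathcal S^\perp .
$$

The proof in [1] thus inverts a restriction of $B^2$. This costs a factor $c^{-2}$, and separate computations with pseudoinverses are needed to recover one power of $c$. In (13), the common factor $B$ has already been cancelled. Also, since (9) holds on all of $\mathcal H_0$, it applies equally to vectors of $\mathcal H_0$ lying in $\mathcal S$, $\mathcal S^\perp$, or $\mathcal T^\perp$. This is why no theorem on angles between orthogonal complements is required.

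The regularized reconstruction of [1, Sec. IX] solves $(S+\rho T^\perp)\hat f_\rho=Sf$ with $\rho>0$. Equation (7) is the same equation on $\mathcal H_0$ with $\rho=-1$, and the sign matters. For two lines in a plane at an angle $\theta$, the inverse of $S+T^\perp$ has norm $1/(1-\sin\theta)$, whereas the inverse of $S-T^\perp$ has exactly the required norm $1/\cos\theta$.

## VI. Conclusion

On its nontrivial part, guided reconstruction is the equation $(S-T^\perp)g=Sf_0$. It is solvable for all signals precisely when its operator is invertible, and the lower bound of that operator is $\cos\theta_{\max}$. The existence criterion, the three stability bounds, and the two error bounds all follow from these facts.

## Appendix A. A 2D Example

Let $\mathcal S$ and $\mathcal T$ be the lines in $\mathbb R^2$ spanned by $(1,0)$ and $(\cos\theta,\sin\theta)$, where $0<\theta<\pi/2$. Then $\mathcal H_0=\mathbb R^2$, $\theta_{\max}=\theta$, and

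$$
B=\cos\theta\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.
$$

The displayed matrix is a reflection, so (9) is an equality for every $u$. Hence all the bounds in (12) and (14) are equalities for every $f$. This is sharpness in the sense of [1].

## Appendix B. Sharpness for a Given Pair of Subspaces

The following supplement is not needed for Theorems 1 and 2. It shows that the constants cannot be lowered even when the subspaces are fixed in advance.

**Proposition 1.** *If $0<\theta_{\max}<\pi/2$, there are unit signals $f_k$, $k\ge1$, along which $\|\hat x_n\|$, $\|e\|$, and all five upper bounds in (12) and (14) tend to $\tan\theta_{\max}$.*

*Proof.* By (6), $B^2|_{\mathcal S}=(ST)|_{\mathcal S}$. The spectrum of this operator is closed, so it contains $c^2$. Since $c^2\ne0,1$, this point belongs to the spectrum of the self-adjoint restriction of $B^2$ to $\mathcal S\cap\mathcal H_0$. Hence there are unit vectors $f_k\in\mathcal S\cap\mathcal H_0$ with $(B^2-c^2I)f_k\to0$. For these signals, $e=\hat x_n=B_0^{-1}T^\perp f_k$ by (13).

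The relation $SB=BT$ and its adjoint show that $B^2$ commutes with $S$ and $T$. So, if $W$ is any of $I$, $T^\perp$, and $B_0^{-1}T^\perp$ on $\mathcal H_0$, then

$$
\|BWf_k\|^2-c^2\|Wf_k\|^2=\bigl\langle W(B^2-c^2I)f_k,\,Wf_k\bigr\rangle\to0 .
$$

The first choice gives $\|Tf_k\|\to c$, and hence $\|T^\perp f_k\|\to\sin\theta_{\max}$. The second then gives $\|S^\perp T^\perp f_k\|\to c\sin\theta_{\max}$, and the third gives $\|\hat x_n\|\to\tan\theta_{\max}$. As $f_k=Sf_k=P_0f_k$, the claim follows. ∎
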